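# THE SECOND ORDER OPTIMALITY PRINCIPLE AT CHATTERING POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The second order principle of Agrachev and Gamkrelidze, for a time-optimal problem with linear control in a polyhedron, is void at discontinuities of the control. We determine for which ranks $m$ it extends to points where switchings accumulate, assuming that the control is bounded and that the Legendre operators of lower rank vanish to a sufficient order at the point. The equalities of even rank extend, and so do the inequalities of odd rank when the control is scalar. For every odd $m$ we construct a time-optimal bang-bang solution which violates the inequality, although all the operators of lower rank are identically zero. For $m\geqslant3$ the system is quadratic and has two controls; for $m=1$ it is smooth and has three.

Bibliography: 15 titles.

The optimality principle of [1] unites the conditions of Goh [2] and of Kelley, Kopp and Moyer [3]; see also Krener [4]. It concerns the Legendre forms on the face of the polyhedron that contains the value of the control at a time $\sigma$. If the forms of rank less than $m$ vanish near $\sigma$ for all multipliers, then for a suitable multiplier the form of rank $m$ is zero when $m$ is even and has a prescribed sign when $m$ is odd. At a discontinuity of the control, all the forms are set equal to zero by convention. Yet a control may return to several faces in every neighborhood of $\sigma$, as in Fuller's example [5], and one may ask whether the principle holds in the directions that these faces span. We show that the answer depends on the parity of $m$. In particular, the generalized Legendre–Clebsch inequality is not a necessary condition at a Fuller point.

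There are five sections. In §1 we define the directions in question and prepare the perturbations. The results are stated in §2, and the positive one is proved in §3. The examples occupy §§4 and 5.

The theory of chattering in [5]–[7], and its extension to a triangle of controls in [8], describes extremals and optimal syntheses; the standard linear-quadratic models there have a positive definite Legendre form. Relations between brackets at Fuller times are derived from the maximum principle in [9]. Our necessary conditions do not follow from that principle (see the remark in §4). Their proof starts from variations of time and the finiteness of the index, a method due to Agrachev and Gamkrelidze [10] and developed in [11] and [12]; for piecewise regular extremals see [13]. The case $m=0$ and the scalar case $m=1$ are close to what is done in [10] and [11]. We have not found the conditions of higher rank, or any of the examples, in the literature.

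## §1. Recurrent faces, Legendre forms, and impulses

Consider the equation
$$\dot x=f(t,x,u)=g(t,x)+G(t,x)u,\qquad x\in\mathbf R^n,\quad u\in U\subset\mathbf R^r,\tag{1.1}$$
where $g$ and $G$ are of class $C^\infty$ and $U$ is a closed convex polyhedron. Fix a solution
$$\tilde u(t),\quad\tilde x(t),\qquad 0\leqslant t\leqslant a,\tag{1.2}$$
with a bounded measurable control. It is *time-optimal* if no control brings the same initial point to $\tilde x(a)$ before the time $a$. Let $\Psi$ be the set of nonzero solutions of $\dot\psi=-\psi f_x$ along (1.2) for which $\tilde u(t)$ maximizes $\psi(t)G(t,\tilde x(t))u$ over $U$ almost everywhere.

On the space of points $y=(t,x)$ we introduce the field $F_0=\partial_t+g$ and the fields $F_1,\dots,F_r$ given by the columns of $G$. Put $\tilde y(t)=(t,\tilde x(t))$ and $[V,W]=W_yV-V_yW$. The *Legendre operators* are (cf. formula (4.11) of [1])
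$$\mathfrak L_m[p,p']=[V_mp,Gp'],\qquad V_mp=(\operatorname{ad}^mF_0)\,Gp,\qquad p,p'\in\mathbf R^r.$$
Brackets have no $\partial_t$-component, so that $\psi$ can be applied to them. We call $\psi\in\Psi$ *$m$-flat at $\sigma$* if
$$\psi(\sigma)\,[F_{i_1},[\dots[F_{i_j},\mathfrak L_l[p,p']]\dots]](\tilde y(\sigma))=0\qquad(l<m,\ \ 0\leqslant j\leqslant m-l)\tag{1.3}$$
for all $p,p'\in\mathbf R^r$ and $i_1,\dots,i_j\in\{0,\dots,r\}$. This is no restriction for $m=0$. It holds for all $\psi$ and $\sigma$ when $\mathfrak L_0,\dots,\mathfrak L_{m-1}$ are identically zero. For an $m$-flat $\psi$ we write
$$\Omega[p,p']=\psi(\sigma)\mathfrak L_m[p,p'](\tilde y(\sigma)),\qquad\text{and}\qquad\Theta=(-1)^{(m+3)/2}\,\Omega\quad\text{for odd }m.$$
In this notation the conclusions of [1] read $\Omega=0$ for even $m$ and $\Theta\leqslant0$ for odd $m$.

For a face $\Delta$ of $U$ (possibly a vertex or $U$ itself), let $E_\Delta$ be the set of times at which $\tilde u$ lies in the relative interior of $\Delta$. The face is *recurrent at $\sigma$* if $E_\Delta\cap(\sigma,\sigma+\varepsilon)$ has positive measure for every $\varepsilon>0$. We denote by $R_\sigma^+$ the linear span of the differences $w-v$, where $v$ and $w$ range over the union of the recurrent faces. If $\tilde u$ is continuous at $\sigma$, then $R_\sigma^+$ contains the subspace used in [1]. At an isolated switching between two vertices, $R_\sigma^+=0$.

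A point $v$ is a *limit value* of $\tilde u$ at $\tau$ if the set $\{t:|t-\tau|<\varepsilon,\ |\tilde u(t)-v|<\varepsilon\}$ has positive measure for every $\varepsilon>0$. Let $U_\sigma$ be the set of limit values at $\sigma$ of the restriction of $\tilde u$ to $t>\sigma$. A *recurrent jump* at $\sigma$ is a vector $\lim(w_k-v_k)$, where $v_k$ and $w_k$ are limit values at one and the same time $\tau_k>\sigma$, and $\tau_k\to\sigma$.

PROPOSITION 1.1. *The space $R_\sigma^+$ is spanned by the recurrent jumps and the vectors parallel to recurrent faces.*

PROOF. Just to the right of $\sigma$, almost all values of $\tilde u$ lie in recurrent faces, and hence so do all limit values. Thus the vectors named belong to $R_\sigma^+$.

Let $\bar E_\Delta$ be the support of Lebesgue measure restricted to $E_\Delta$. Join two recurrent faces $\Delta,\Delta'$ if $\bar E_\Delta\cap\bar E_{\Delta'}$ accumulates at $\sigma$ from the right. The resulting finite graph is connected, since otherwise a short interval $(\sigma,\sigma+\varepsilon)$ would split into two disjoint nonempty relatively closed sets. At each point of $\bar E_\Delta\cap\bar E_{\Delta'}$ the bounded function $\tilde u$ has a limit value in $\Delta$ and one in $\Delta'$. So joined faces give a recurrent jump $w-v$ with $v\in\Delta$, $w\in\Delta'$. Summing along paths of the graph proves the proposition.

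We next allow the speed of time to vary. Put
$$\bar u=(1,\tilde u),\qquad\bar U=\{(c,cu):c>0,\ u\in U\},\qquad F\zeta=\sum_{i=0}^r\zeta_iF_i .$$
For small $\zeta\in L_\infty$ let $\mathcal E(\zeta)=y(a)$, where $\dot y=F(y)(\bar u+\zeta)$ and $y(0)=\tilde y(0)$. Let $\mathcal K$ be the convex cone of those $\zeta\in L_\infty$ for which $\bar u+\varepsilon\zeta\in\bar U$ almost everywhere for some $\varepsilon>0$, and let $\mathcal W=\mathcal K\cap(-\mathcal K)$.

Given $\sigma$, denote by $V^t$ the pull-back of a field $V$ under the flow of $F\bar u$ from time $\sigma$ to time $t$. Let $\bar\psi=(\psi_0,\psi)$ solve the adjoint equation of this flow along $\tilde y$. Then
$$\frac d{dt}V^t=[F\bar u(t),V]^t,\qquad[V,W]^t=[V^t,W^t],\qquad\bar\psi(\sigma)V^t(\tilde y(\sigma))=\bar\psi(t)V(\tilde y(t)).\tag{1.4}$$
The expression $\omega(V,W)=\bar\psi(\sigma)[V,W](\tilde y(\sigma))$ is a skew form on the finite-dimensional space $J$ of 1-jets of fields at $\tilde y(\sigma)$. Put
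$$Q(\zeta)=\iint_{s<t}\omega\big((F\zeta(s))^s,(F\zeta(t))^t\big)\,ds\,dt.$$
This form does not depend on $\sigma$, and on $\ker\mathcal E'(0)$ it equals $\bar\psi(a)\mathcal E''(0)[\zeta,\zeta]$ ([14], §20.3). By the *index* of a quadratic form we mean the largest dimension of a subspace on which it is positive definite.

PROPOSITION 1.2. *If (1.2) is time-optimal, then $\bar\psi=(\psi_0,\tilde\psi)$ can be chosen so that $\tilde\psi\in\Psi$ and $Q$ has index at most $2n+1$ on $\mathcal W$.*

PROOF. We use Theorem 20.3 of [14]. It states that a smooth mapping $\Phi$ is open at a critical point of corank $k$ if, for every nonzero covector $\lambda$ annihilating the image of $\Phi'$, the form $\lambda\Phi''$ has index at least $k$ on $\ker\Phi'$.

Take finitely many $\zeta_i\in\mathcal W$ and $\zeta_j'\in\mathcal K$, and set
$$\Phi(c,b)=\mathcal E\Big(\sum c_i\zeta_i+\sum|b_j|^2\zeta'_j\Big),\qquad c_i\in\mathbf R,\quad b_j\in\mathbf R^{n+1}.$$
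For small $c$ and $b$ the perturbed control lies in $\bar U$. Taking the first coordinate of $y$ as the new time turns the trajectory into an admissible solution of (1.1). Hence $\Phi$ omits the points $(a',\tilde x(a))$ with $a'<a$ and is not open at zero.

There is therefore a unit covector $\lambda$ annihilating the image of $\Phi'(0)$ for which the index is at most $n$. The $(n+1)$-dimensional space of the variable $b_j$ lies in the kernel, and on it the form is $2|b_j|^2\lambda\mathcal E'(0)\zeta'_j$. It follows that $\lambda\mathcal E'(0)\zeta'_j\leqslant0$. Also, $\lambda\mathcal E''(0)$ has index at most $n$ on $\operatorname{span}(\zeta_i)\cap\ker\mathcal E'(0)$.

These conditions on $\lambda$ are closed. By compactness of the sphere, a single $\lambda$ satisfies them for all finite families. Set $\bar\psi(a)=\lambda$. Then $\int\bar\psi F\zeta\,dt\leqslant0$ on $\mathcal K$. Taking $\zeta=(0,u-\tilde u)$ and $\zeta=\pm\bar u$ on arbitrary measurable sets, and zero elsewhere, gives the maximum condition and the identity $\psi_0=-\tilde\psi f$. In particular $\tilde\psi\ne0$. Since $\ker\mathcal E'(0)$ has codimension at most $n+1$, the proof is complete.

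We keep this $\bar\psi$ until the end of §3 and write $X(t)p\in J$ for the jet of $(Gp)^t$. A pair $(p,d)\in\mathbf R^r\times\mathbf R$ is an *impulse at $\tau$* if there are $\zeta_k\in\mathcal W$, bounded in $L_1$ and with supports shrinking to $\tau$, such that
$$\int\zeta_k\,dt\to(0,p),\qquad Q(\zeta_k)\to d.$$
If $(p_i,d_i)$ are impulses at $\tau_1<\dots<\tau_N$, passage to the limit in Proposition 1.2 shows that
$$\sum_id_ic_i^2+\sum_{i<j}\omega\big(X(\tau_i)p_i,X(\tau_j)p_j\big)c_ic_j\tag{1.5}$$
has index at most $2n+1$ as a form in $c\in\mathbf R^N$.

PROPOSITION 1.3. *If $\tau\in\bar E_\Delta$ and $p$ is parallel to $\Delta$, then $(p,0)$ is an impulse at $\tau$. If $v,w$ are limit values at $\tau$ and $p=w-v$, then $(p,d)$ is an impulse at $\tau$ for one of the two numbers*
$$d=\pm\tilde\psi(\tau)[F_0+Gv,Gp](\tilde y(\tau)).\tag{1.6}$$

PROOF. Let $\delta_S$ denote the indicator of a set $S$ divided by its measure. In the first case take $\zeta_k=(0,p)\delta_S$. Here $S\subset E_\Delta$ is a set of positive measure within $1/k$ of $\tau$, on which $\tilde u\pm\varepsilon p\in\Delta$ for a common $\varepsilon>0$. Since $\omega$ is skew, $Q(\zeta_k)\to0$.

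In the second case choose sets $S',S''$ of positive measure, lying in disjoint intervals within $1/k$ of $\tau$, on which $\tilde u$ is within $1/k$ of $v$ and of $w$ respectively. Take $\zeta_k=(\delta_{S''}-\delta_{S'})\bar u$, and pass to a subsequence on which the order of the two intervals is fixed. Only the mixed term of $Q(\zeta_k)$ survives in the limit, and by (1.4) it tends to (1.6).

## §2. Statement of the results

For odd $m$ put
$$\kappa_m=\frac{m^m}{(m+1)^{m+1}}\binom{m-1}{(m-1)/2}^{-1}<1.$$

THEOREM 2.1. *Let (1.2) be a time-optimal solution with bounded control. There is a function $\tilde\psi\in\Psi$ with the following properties, for every $\sigma\in[0,a)$ and every $m\geqslant0$ such that $\tilde\psi$ is $m$-flat at $\sigma$.*

(A) *If $m$ is even, then $\Omega[p,p']=0$ for all $p,p'\in R_\sigma^+$.*

(B) *If $m$ is odd, then $\Theta[p,p]\leqslant0$ for every $p$ parallel to a recurrent face, and every recurrent jump $p$ satisfies*
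$$\Theta[p,p]\leqslant\kappa_m\max_{v,w\in U_\sigma}\Theta[p,w-v].\tag{2.1}$$

(C) *If $m$ is odd and $\dim R_\sigma^+\leqslant1$, in particular if $r=1$, then $\Theta\leqslant0$ on $R_\sigma^+$.*

Reversing time and the sign of $\bar\psi$ preserves the conclusions of Proposition 1.2. Hence the same $\tilde\psi$ has the corresponding properties to the left of each point.

As an illustration, let $U=[-1,1]$ and $\mathfrak L_l\equiv0$ for $l<m$, with $m$ odd. If $\Theta[1,1]>0$ at $\sigma$ for all $\psi\in\Psi$, then near $\sigma$ an optimal control is bang-bang with at most one switching.

The principal result is that the restriction on the dimension in (C) cannot be dropped for any odd $m$. It is convenient here to take $[-1,1]$ as the time interval and $\sigma=0$.

THEOREM 2.2. *For every odd $m$ there are an equation (1.1) with compact $U$ and a time-optimal bang-bang solution on $[-1,1]$ such that:*

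(a) *$\mathfrak L_0,\dots,\mathfrak L_{m-1}$ vanish identically;*

(b) *$\Psi$ is a single ray;*

(c) *all vertices of $U$ are recurrent at $0$, and $R_0^+=\mathbf R^r$;*

(d) *$\Theta[p,p]>0$ at $0$ for a vector $p$ parallel to an edge of $U$.*

*For $m=2q-1\geqslant3$, the set $U$ is a plane trapezoid and the equation is*
$$\xi_1^{(q)}=u_1,\qquad\xi_2^{(q)}=u_2,\qquad\dot z=K-\tfrac12(\xi_1^2-\xi_2^2)\tag{2.2}$$
*with a constant $K$. The control is even in $t$ and self-similar, and $p$ is a recurrent jump. If $q$ is odd, the origin is interior to $U$. For $m=1$, the set $U$ is a tetrahedron, $n=4$, and the equation is smooth and nonautonomous.*

Thus for $m\geqslant3$ the constant in (2.1) cannot be replaced by zero. Nor does it help to disregard the vertices that are seldom visited: by self-similarity, each vertex is used on a fraction of $(0,\varepsilon)$ that is bounded away from zero.

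For odd $q\geqslant3$, equation (2.2) has the admissible singular extremal $\xi\equiv0$, which by [1] is not optimal on any interval. The optimal solution of Theorem 2.2 chatters into a point of this extremal and at once chatters away from it.

We do not know the best constant in (2.1). Nor do we know whether a bang-bang example with $m=1$ can be polynomial, or can have only two controls.

## §3. Proof of Theorem 2.1

We shift time so that $\sigma=0$ and set $q=\lceil m/2\rceil$. All brackets paired with $\tilde\psi(0)$ are evaluated at $\tilde y(0)$. Iterating (1.4), we obtain
$$V^t=\sum_{k=0}^N\ \int\limits_{0<s_1<\dots<s_k<t}\operatorname{ad}F\bar u(s_1)\cdots\operatorname{ad}F\bar u(s_k)\,V\,ds+O(t^{N+1})\tag{3.1}$$
in $J$. For $V=Gp$ we denote the term with index $k$ by $X_k(t)p$. It is $O(t^k)$.

By (1.3) and the Jacobi identity, $\tilde\psi(0)$ annihilates every bracket of at most $m+2$ of the fields $F_i$ which contains a sub-bracket $\mathfrak L_l$ with $l<m$. The Jacobi identity also gives
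$$[V_kp,V_lp']=\sum_{j=0}^l(-1)^{l-j}\binom lj(\operatorname{ad}^jF_0)\,\mathfrak L_{k+l-j}[p,p'].$$
Every summand of $X_k(t)p$ other than $t^kV_kp/k!$ contains some $\mathfrak L_l$ with $l<k$. Consequently
$$\omega(X_k(s)p,X_l(t)p')=\begin{cases}0,&k+l<m,\\[2pt]\dfrac{(-1)^ls^kt^l}{k!\,l!}\,\Omega[p,p'],&k+l=m.\end{cases}\tag{3.2}$$
Comparing the cases $k=0$ and $l=0$ shows that $\Omega$ is skew for even $m$ and symmetric for odd $m$.

LEMMA 3.1. *Let $p$ be a recurrent jump. There are impulses $(p_k,d_k)$ at times $\tau_k\downarrow0$ with $p_k\to p$ and $d_k=O(\tau_k^m)$. If $m\geqslant1$, then*
$$\limsup\frac{m!\,|d_k|}{\tau_k^m}\leqslant\frac{m^m}{(m+1)^{m+1}}\max_{v,w\in U_0}\Omega[p,w-v].\tag{3.3}$$

PROOF. We take the impulses (1.6), for which the case $m=0$ is clear. Let $m\geqslant1$ and $\varphi(t)=\tilde\psi(t)G(\tilde y(t))$. For $p'\in\mathbf R^r$ put $b(s)=\tilde\psi(0)V_{m+1}p'-\Omega[p',\tilde u(s)]$. By (1.3), (1.4) and (3.1),
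$$\varphi(t)p'=\sum_{j=0}^m\frac{t^j}{j!}\tilde\psi(0)V_jp'+\int_0^t\frac{(t-s)^m}{m!}b(s)\,ds+O(t^{m+2}),\tag{3.4}$$
$$\tilde\psi(t)[F_0+Gv,Gp'](\tilde y(t))=\sum_{j=0}^{m-1}\frac{t^j}{j!}\tilde\psi(0)V_{j+1}p'+\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}b(s)\,ds+O(t^{m+1}),\tag{3.5}$$
uniformly for bounded $v$ and $p'$.

Suppose that $p'=w-v$, with $v$ and $w$ in recurrent faces $\Delta$ and $\Delta'$. The maximum condition gives $\varphi p'\leqslant0$ almost everywhere on $E_\Delta$ and $\varphi p'\geqslant0$ almost everywhere on $E_{\Delta'}$. So $\varphi p'$ has no fixed strict sign near $0$, and the polynomial in (3.4) is zero. By linearity, both sums vanish for all $p'\in R_0^+$.

For large $k$ we have $p_k\in R_0^+$. Moreover $\varphi(\tau_k)p_k=0$, since every limit value at $\tau_k$ maximizes $\varphi(\tau_k)u$. Subtracting a multiple of (3.4) from (3.5), with $p'=p_k$, we find
$$\pm\frac{m!\,d_k}{\tau_k^m}=\int_0^1\big(m(1-s)^{m-1}-(m+1)(1-s)^m\big)\,b(\tau_ks)\,ds+O(\tau_k).$$
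The kernel has mean zero, and the integral of its positive part is $\max_{[0,1]}(y^m-y^{m+1})=m^m/(m+1)^{m+1}$. Thus the modulus of the integral is at most this number times the essential oscillation of $b$ on $(0,\tau_k)$. The lemma follows.

For $p$ parallel to a recurrent face, Proposition 1.3 gives such impulses with $d_k=0$. Vectors of these two kinds will be called *basic*.

We now remove from (1.5) a form of bounded rank which contains its largest terms. Write
$$X^-=\sum_{k<q}X_k,\qquad X^+=X-X^-=O(t^q),\qquad X_i^\pm=X^\pm(\tau_i)p_i.$$
By (3.2), $\omega(X_i^-,X_j^-)=0$. Subtracting $\omega(\sum c_iX_i^-,\sum c_jX_j^+)$ from (1.5) therefore leaves
$$\sum_i\big(d_i-\omega(X_i^-,X_i^+)\big)c_i^2+\sum_{i<j}\omega(X_i^+,2X_j^-+X_j^+)\,c_ic_j.$$
The subtracted form vanishes on a subspace of codimension at most $\dim J$. Hence the index of the remainder is at most $N_0=2n+1+\dim J$, whatever $N$ may be. Replacing $c_i$ by $\tau_i^{-m/2}c_i$, we write the remainder as
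$$\sum_iD_ic_i^2+\sum_{i<j}D_{ij}c_ic_j.\tag{3.6}$$

Given any list of $N$ basic vectors, we choose the $i$th impulse from the sequence belonging to the $i$th vector. Choosing $\tau_N$ first, then $\tau_{N-1}$, and so on, we can pass to a limit in which
$$\tau_N\to0,\qquad\tau_i/\tau_{i+1}^m\to0\quad(i<N).\tag{3.7}$$

*Let $m=2q$.* By (3.2) and Lemma 3.1, for any two basic vectors $p,p'$ there is a constant $D_*$ such that $|D_i|\leqslant D_*$ for all lists made up of $p$ and $p'$. Further, (3.2) gives
$$D_{ij}=\frac{(-1)^q}{(q!)^2}\Omega[p_i,p_j]+O(\tau_i\tau_j^{-q}+\tau_j).$$
It follows from (3.7) that for every such list $p_1,\dots,p_N$ the form
$$-D_*\sum c_i^2+\frac{(-1)^q}{(q!)^2}\sum_{i<j}\Omega[c_ip_i,c_jp_j]\tag{3.8}$$
has index at most $N_0$.

Consider a block of $4M$ consecutive indices with $c_i=\pm1$, on which $c_ip_i$ takes the successive values $p,\ \epsilon p',\ -p,\ -\epsilon p'$, each $M$ times. For a suitable $\epsilon=\pm1$, the value of (3.8) on this block is
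$$-4MD_*+2M^2|\Omega[p,p']|/(q!)^2.$$
If $\Omega[p,p']\ne0$, this is positive for large $M$. Different blocks are orthogonal with respect to (3.8), because $\sum c_ip_i=0$ on each. Taking $N_0+1$ blocks gives a contradiction. Thus $\Omega$ vanishes on pairs of basic vectors, and Proposition 1.1 yields (A).

*Let $m=2q-1$.* Now $D_{ij}=O(\tau_i^{1/2}\tau_j^{-m/2})\to0$. From (3.2) and the identity $\sum_{k<q}(-1)^k\binom mk=(-1)^{q-1}\binom{m-1}{q-1}$ we get
$$m!\,D_i=\frac{m!\,d_i}{\tau_i^m}+\binom{m-1}{q-1}\Theta[p_i,p_i]+O(\tau_i).$$
Suppose that the right-hand side had a positive upper limit along the sequence belonging to some basic vector. Then (3.6) could be made positive definite with $N=N_0+1$, which is impossible. Together with (3.3), this proves (B).

Finally, let $\dim R_0^+=1$. If a one-dimensional face is recurrent, then (C) is contained in (B). Otherwise the recurrent faces are exactly two vertices $v,w$, since three vertices are never collinear. Then $U_0=\{v,w\}$, and $p=w-v$ is a recurrent jump by Proposition 1.1. Inequality (2.1) reads $\Theta[p,p]\leqslant\kappa_m|\Theta[p,p]|$, whence $\Theta[p,p]\leqslant0$. Theorem 2.1 is proved.

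## §4. Proof of Theorem 2.2 for $m\geqslant3$

All the examples have the form
$$\xi^{(q)}=u\in U,\qquad\dot z=K+\gamma(t)u-\tfrac12\langle C\xi,\xi\rangle,\qquad-1\leqslant t\leqslant1,\tag{4.1}$$
with phase vector $(\xi,\dot\xi,\dots,\xi^{(q-1)},z)$. Here $U\subset\mathbf R^r$ is a compact polyhedron with interior, $C$ is a symmetric matrix, and $\gamma$ is a smooth row with $\gamma(t)=O(t^{2q})$.

Let $I$ denote integration from $0$ to $t$. Given a control $\tilde u$, we take the solution with $\tilde\xi=I^q\tilde u$, $\tilde z(-1)=0$, and put
$$\varphi=\gamma+(-1)^{q+1}(CI^{2q}\tilde u)^*,\tag{4.2}$$
where the star denotes transposition. For another control $u$ with the same initial point, write $\delta\xi=\xi-\tilde\xi$ and $e=\sum_{j<q}|\delta\xi^{(j)}(1)|$.

LEMMA 4.1. *Let $q\geqslant1$ and $m=2q-1$. For (4.1) we have $\mathfrak L_l\equiv0$ when $l<m$. Suppose that $\varphi\not\equiv0$, that $\tilde u(t)$ maximizes $\varphi(t)u$ over $U$, and that $R_0^+=\mathbf R^r$. Then $\Psi$ is a ray, and its element with $\psi_z=1$ has $\Theta[p,p]=-\langle Cp,p\rangle$. If in addition*
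$$\int_{-1}^1\Big(\varphi(\tilde u-u)+\tfrac12\langle C\delta\xi,\delta\xi\rangle\Big)dt\geqslant-\mathrm{const}\cdot e\tag{4.3}$$
*for all controls $u$, then the solution is time-optimal for large $K$.*

PROOF. For $0\leqslant j<q$, direct calculation gives
$$V_jp=(-1)^j\,p\cdot\partial_{\xi^{(q-1-j)}}+\gamma^{(j)}p\,\partial_z,\qquad V_{q+j}p=\big(\gamma^{(q+j)}p+(-1)^{q-1}\langle C\xi^{(j)},p\rangle\big)\partial_z.$$
Hence $\mathfrak L_l\equiv0$ for $l<m$ and $\mathfrak L_m[p,p']=(-1)^q\langle Cp,p'\rangle\partial_z$.

A solution of the adjoint equation is determined by the constant $\nu=\psi_z$ and a polynomial row $\pi$ of degree less than $q$, with $\psi G=\nu\varphi+\pi$. Let $\psi\in\Psi$, and let $v,w$ lie in recurrent faces. Then $(\nu\varphi+\pi)(w-v)$ has no fixed strict sign to the right of $0$. Since $\varphi=O(t^{2q})$, this forces $\pi(w-v)\equiv0$. Thus $\pi=0$, and the maximum condition holds for a nonzero $\psi$ exactly when $\nu>0$.

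Integration by parts shows that $\tilde z(1)-z(1)$ differs from the integral in (4.3) by $O(e)$. So $z(1)\leqslant\tilde z(1)+Me$, with $M$ independent of $K$ and $u$. Suppose that some control reaches the terminal point at a time $T<1$, and continue it arbitrarily up to the time $1$. Since $U$ is compact,
$$e\leqslant M'(1-T),\qquad z(1)\geqslant\tilde z(1)+(K-M')(1-T),$$
with $M'$ independent of $K$ and $u$. This is impossible when $K>M'(M+1)$, and the lemma is proved.

We start from a self-similar solution of the scalar Fuller problem of order $q$. Such solutions are classical (see [7]); we derive the properties that are needed. For $\rho>1$ let $A_\rho(t)=(-1)^k$ on $[\rho^k,\rho^{k+1})$, $k\in\mathbf Z$, and put $S_\rho=(-1)^{q+1}I^{2q}A_\rho$.

LEMMA 4.2. *For $q\geqslant2$ there is a $\rho_0>1$ such that $S_{\rho_0}$ has simple zeros at the points $\rho_0^k$ and has the sign of $A_{\rho_0}$ between them. The function $\rho\mapsto S_\rho(1)$ has an isolated zero at $\rho_0$ and changes sign there.*

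PROOF. Put $\ell=\log\rho$ and $Y_j(s)=(\ell\rho^s)^{-j}(I^jA_\rho)(\rho^s)$. Then $Y_0(s)=(-1)^{\lfloor s\rfloor}$ and
$$Y_j'+j\ell Y_j=Y_{j-1},\qquad Y_j(s+1)=-Y_j(s).$$
These relations determine $Y_j$ uniquely, and analytically in $\ell$, for $\ell\geqslant0$.

Let $\lambda_0=0$, and suppose that $Y_{j-1}>0$ on $(\lambda_{j-1},\lambda_{j-1}+1)$. On this interval $e^{j\ell s}Y_j$ strictly increases, and its values at the ends have opposite signs. So $Y_j$ has exactly one zero $\lambda_j$ there. This zero is simple and continuous in $\ell$, and $Y_j>0$ on $(\lambda_j,\lambda_j+1)$.

For $\ell=0$, each $Y_j$ is symmetric about the midpoint of its interval of positivity, so that $\lambda_j=j/2$. As $\rho\to\infty$,
$$(I^jA_\rho)(1)\to-1/j!,\qquad\rho^{-j/2}(I^jA_\rho)(\sqrt\rho)\to1/j!.$$
By induction, $0<\lambda_j<1/2$ for each fixed $j\geqslant1$ and all large $\rho$.

Thus $\lambda_{2q}$ passes from $q$ to values below $1/2$. It is an integer only at the zeros of the analytic function $\ell\mapsto Y_{2q}(0)$, and these are isolated. Take for $\rho_0$ a point at which $\lambda_{2q}-(q-1)$ changes sign. This proves the lemma.

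Put $J_\rho=[\rho^{-1/2},\rho^{1/2}]$. Fix $\rho_1<\rho_0<\rho_2$ close to $\rho_0$, a number $\varepsilon_0>0$, and a small interval $O$ around $1$, so that $S_{\rho_1}(1)S_{\rho_2}(1)<0$ and, for all $\rho\in[\rho_1,\rho_2]$,
$$S_\rho'\geqslant4\varepsilon_0\ \text{ on }O,\qquad\operatorname{sign}(t-1)\,S_\rho(t)\geqslant4\varepsilon_0\ \text{ on }J_\rho\setminus O.\tag{4.4}$$
In the rest of the construction, constants depend only on $q$ and these choices.

We insert short additional arcs around the switchings of $A_\rho$. Let $0<\eta\leqslant1/2$ and $1/2\leqslant\theta\leqslant2$, and let $\delta>0$ be small. Denote by $B$ the indicator of $\bigcup_k\rho^k[1-\theta\delta,1+\delta]$, and set
$$\tilde u_1=A_\rho(1-\eta B),\qquad\tilde u_2=2\eta B-h\quad(t>0),\qquad\tilde u(-t)=\tilde u(t).$$
The values of $\tilde u$ are the four vertices of the trapezoid
$$U=\{(u_1,\,2\eta\beta-h):\ 0\leqslant\beta\leqslant1,\ |u_1|\leqslant1-\eta\beta\}.$$
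With $\gamma=0$ and $C=\operatorname{diag}(1,-1)$, the row (4.2) is even in $t$. For $t>0$ its components are
$$\varphi_1=S_\rho+(-1)^q\eta I^{2q}(A_\rho B),\qquad\varphi_2=ct^{2q}+2(-1)^q\eta I^{2q}B,\qquad c=\frac{(-1)^{q+1}h}{(2q)!}.$$

We determine $\rho$, $c$ and $\theta$ from the equations
$$\varphi_1(1)=0,\qquad2\varphi_2(1+\delta)=\varphi_1(1+\delta)-\varphi_1(1),\qquad2\varphi_2(1-\theta\delta)=\varphi_1(1)-\varphi_1(1-\theta\delta).\tag{4.5}$$
Since $\int_0^{\rho_2}B\,dt=O(\delta)$, the terms containing $B$ are $O(\eta\delta)$ in $C^2[0,\rho_2]$. The second equation defines $c$ as a continuous function of $(\rho,\theta)$, with
$$c=\tfrac12\delta S_\rho'(1)+O(\eta\delta+\delta^2).\tag{4.6}$$
Hence $\varphi_2=O(\delta)$ in $C^1[0,\rho_2]$, and the difference between the two sides of the third equation is
$$(1-\theta)\delta S_\rho'(1)+O(\delta^2).$$
For small $\delta$ this has opposite signs at $\theta=1/2$ and $\theta=2$. Likewise $\varphi_1(1)=S_\rho(1)+O(\delta)$ has opposite signs at $\rho_1$ and $\rho_2$. By the Poincaré–Miranda theorem, (4.5) has a solution in the rectangle $[\rho_1,\rho_2]\times[1/2,2]$.

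Put $D=2\varphi_2-|\varphi_1|$. For small $\delta$, (4.4) and (4.5) have the following consequences. The sign of $\varphi_1$ on $J_\rho$ is that of $t-1$. On $O$, the slope of $D$ is at least $2\varepsilon_0$ to the left of $1$ and at most $-2\varepsilon_0$ to the right, and $D$ vanishes at $1-\theta\delta$ and $1+\delta$. On $J_\rho\setminus O$ we have $D\leqslant-2\varepsilon_0$. In particular,
$$\operatorname{mes}\{t\in J_\rho:|D(t)|\leqslant y\}\leqslant C_1y\qquad(y>0),\tag{4.7}$$
where $C_1$ does not depend on $\eta$ or $\delta$.

Since $\varphi_1(\rho t)=-\rho^{2q}\varphi_1(t)$ and $D(\rho t)=\rho^{2q}D(t)$, for almost all $t>0$ the sign of $\varphi_1$ is $A_\rho$ and the sign of $D$ is $2B-1$. For a point $u\in U$ with parameter $\beta$ we have $\varphi u\leqslant|\varphi_1|-h\varphi_2+\eta\beta D$, with equality for $u=\tilde u$. Extending $B$ as an even function, we obtain
$$\varphi(\tilde u-u)\geqslant\eta\,|D|\,|\beta-B|.\tag{4.8}$$
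So the maximum condition holds.

It remains to show that the loss (4.8) outweighs the negative part of the quadratic form. Near one switching this is the familiar growth estimate for bang-bang controls (see [15]). The next lemma sums it over all scales.

LEMMA 4.3. *There is a constant $C_2$, independent of $\eta$ and $\delta$, such that every measurable $w:(0,1)\to[0,1]$ satisfies*
$$\int_0^1\Big(\int_t^1s^{q-1}w(s)\,ds\Big)^2dt\leqslant C_2\int_0^1|D|\,w\,dt.$$

PROOF. Extend $w$ by zero. For $k\geqslant0$ put $w_k=\int_{J_\rho}w(\rho^{-k}t)\,dt$ and $\nu_k=\rho^{-(q+1/2)k}w_k$. By (4.7),
$$\int_{J_\rho}|D(t)|\,w(\rho^{-k}t)\,dt\geqslant\int_0^\infty(w_k-C_1y)_+\,dy=\frac{w_k^2}{2C_1}.$$
Hence $\int_0^1|D|w\,dt\geqslant\sum\nu_k^2/(2C_1)$. The left-hand side in the lemma is
$$\iint\min(s,s')(ss')^{q-1}w(s)w(s')\,ds\,ds'\leqslant\rho^{q-1/2}\sum_{k,l}\rho^{-|k-l|/2}\nu_k\nu_l\leqslant\rho^{q-1/2}\,\frac{\sqrt\rho+1}{\sqrt\rho-1}\sum_k\nu_k^2,$$
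and the lemma follows.

Let $u$ be any control, and put $w=|\beta-B|$, so that $|u_2-\tilde u_2|=2\eta w$. Taylor's formula, taken from the ends $-1$ and $1$ respectively, gives for $0<t<1$
$$|\delta\xi_2(-t)|\leqslant2\eta\int_t^1s^{q-1}w(-s)\,ds,\qquad|\delta\xi_2(t)|\leqslant2\eta\int_t^1s^{q-1}w(s)\,ds+e.$$
All these quantities are bounded. By Lemma 4.3 and (4.8),
$$\tfrac12\int_{-1}^1\delta\xi_2^2\,dt\leqslant2C_2\eta\int_{-1}^1\varphi(\tilde u-u)\,dt+O(e).$$
We fix first a small $\eta\leqslant1/(2C_2)$ and then a small $\delta$. Then (4.3) holds.

Property (c) is clear from the construction, and Lemma 4.1 gives (a), (b) and time-optimality. The vector $p=(\eta,-2\eta)$ is the jump of $\tilde u$ at the times $\rho^{-2k}(1+\delta)$, and it is parallel to a lateral side of $U$. For this vector
$$\Theta[p,p]=3\eta^2>0.$$
Finally, (4.6) gives $0<c=O(\delta)$ when $\eta$ and $\delta$ are small. For odd $q$ and small $\delta$ this means $0<h<2\eta$, so that the origin is interior to $U$. The case $m\geqslant3$ is proved.

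REMARK. The proof of Lemma 4.2 also shows that Theorem 2.1 is not a consequence of the maximum principle. For $q\geqslant3$ choose $\rho$ with $\lambda_{2q}=q-2$, so that $S_\rho$ has the sign of $-A_\rho$. Then $\tilde u(t)=A_\rho(|t|)$ satisfies the maximum condition for (4.1) with $U=[-1,1]$, $\gamma=0$ and $C=-1$. By Lemma 4.1, every multiplier has $\Theta[1,1]>0$. By (C), this chattering extremal is not time-optimal for any $K$.

## §5. Proof of Theorem 2.2 for $m=1$

In (4.1) take $q=1$, $\xi=(\xi_0,\xi_1,\xi_2)$, and
$$U=\{u:\ u_1,u_2\geqslant0,\ |u_0|+u_1+u_2\leqslant1\},\qquad\langle C\xi,\xi\rangle=\xi_1^2+\xi_2^2+4\xi_1\xi_2.$$
The vertices of $U$ are $(\pm1,0,0)$, $v_1=(0,1,0)$ and $v_2=(0,0,1)$. For $p=v_1-v_2$ we have $-\langle Cp,p\rangle=2$. It therefore suffices to find $\gamma$ and a bang-bang control which satisfy the hypotheses of Lemma 4.1, with all four vertices recurrent. The control will pass back and forth between $(\pm1,0,0)$, visiting $v_1$ and $v_2$ in turn for very short times.

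Let $c_k=256^{-k}$ for $k\geqslant0$. Put $\alpha_k=\exp(-1/c_k)$ and $\ell_k=\alpha_k^2$ for $k\geqslant3$, and $\ell_0=\ell_1=\ell_2=0$. Write
$$s_k=c_k-\ell_k,\qquad t_k=c_k+\ell_k,\qquad B_k=[s_k,t_k],\qquad W_k=[c_k/2,2c_k].$$
Let $(i(k),j(k))$ be $(1,2)$ for odd $k$ and $(2,1)$ for even $k$. From now on $k\geqslant3$.

Set $\gamma_0=0$ for $t\leqslant0$ and $\gamma_0=(-1)^k\alpha_k(t-c_k)$ on $W_k$, keeping the formula with $k=3$ to the right of $W_3$. In the gap between $W_k$ and $W_{k-1}$, $k\geqslant4$, the two adjacent linear functions have the same sign. We join them there by a convex combination whose weight is a fixed smooth function of $t/c_k$. Then $\gamma_0$ is smooth and flat at $0$, and $|\gamma_0|\geqslant\alpha_kc_k$ in the gap to the right of $W_k$. Define
$$\tilde u=v_{i(k)}\ \text{ on }B_k,\qquad\tilde u=(\operatorname{sign}\gamma_0,0,0)\ \text{ for other }t>0,\qquad\tilde u=(1,0,0)\ \text{ for }t\leqslant0.$$

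We prescribe $\varphi$ and recover $\gamma_1,\gamma_2$ from (4.2). Let
$$b_k(t)=\alpha_k\ell_k+\begin{cases}\tfrac12\big((t-c_k)^2-\ell_k^2\big),&t\in B_k,\\ \ell_k\big(|t-c_k|-\ell_k\big),&t\notin B_k.\end{cases}$$
Then $0<b_k\leqslant2\ell_k$ on $W_k$, and $b_k-I^2\mathbf 1_{B_k}$ is an affine function with coefficients $O(\ell_k)$. Let $\chi_k(t)=\chi(t/c_k)$, where $\chi$ is smooth, $0\leqslant\chi\leqslant1$, $\chi=1$ on $[3/4,5/4]$ and $\chi=0$ outside $[1/2,2]$. Put $\varphi_0=\gamma_0$ and
$$\varphi_{i(k)}=\chi_kb_k,\qquad\varphi_{j(k)}=\chi_k(2b_k-5\ell_k)\qquad\text{on }W_k,$$
with $\varphi_1=\varphi_2=0$ outside these intervals.

The functions $\gamma_1,\gamma_2$ determined by (4.2) are series whose $k$th terms are combinations, with bounded coefficients, of $\chi_kb_k-I^2\mathbf 1_{B_k}$ and $\ell_k\chi_k$. These terms are smooth and vanish for $t\leqslant0$, and their derivatives of order $l$ are $O(\ell_kc_k^{-l})$ on bounded sets. Hence $\gamma$ is smooth and flat at $0$.

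Let $M=\max(|\varphi_0|,\varphi_1,\varphi_2)=\max_U\varphi u$. On $W_k$ we have $\varphi_{j(k)}\leqslant-\ell_k\chi_k$ and
$$\begin{aligned}\varphi_{i(k)}-|\varphi_0|&=(\ell_k-|t-c_k|)\big(\alpha_k-\tfrac12(\ell_k+|t-c_k|)\big)\geqslant0&&\text{on }B_k,\\ |\varphi_0|-\varphi_{i(k)}&\geqslant(\alpha_k-\ell_k)(|t-c_k|-\ell_k)\geqslant0&&\text{off }B_k.\end{aligned}$$
So $\tilde u$ satisfies the maximum condition, and every control obeys
$$\int_{-1}^1\varphi(\tilde u-u)\,dt\geqslant\Lambda:=\sum_{i=1}^2\int_{-1}^1(M-\varphi_i)u_i\,dt.\tag{5.1}$$
Moreover,
$$M-\varphi_{i(k)}\geqslant\alpha_kc_k(t-t_k)\qquad\text{for }t_k\leqslant t\leqslant c_{k-2}/2.\tag{5.2}$$
On $W_k$ and in the gaps this follows from the bounds already given. On $W_{k-1}$, $k\geqslant4$, the left-hand side is at least $|\gamma_0|+\ell_{k-1}\chi_{k-1}\geqslant\ell_{k-1}\geqslant\alpha_k$.

We turn to (4.3). Let $P_i$ and $N_i$ be the positive and negative parts of $\delta\xi_i$, $i=1,2$, and put
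$$\mathcal P=\int(P_1^2+P_2^2)\,dt,\qquad\mathcal N=\int(N_1^2+N_2^2)\,dt.$$
By (5.1), it is enough to prove that
$$\int_{-1}^1(N_1P_2+N_2P_1)\,dt\leqslant\tfrac14(\mathcal N+\mathcal P+\Lambda)+O(e).\tag{5.3}$$
Since $\xi_i\geqslant0$, we have $N_i\leqslant\tilde\xi_i$, so that $N_i=0$ for $t\leqslant0$. On $[c_2,1]$ the functions $\delta\xi_1,\delta\xi_2$ are nondecreasing, so that $P_i\leqslant e$ there. What remains of the integral in (5.3) is at most
$$\sum_k\int_{T_k}N_{i(k)}P_{j(k)}\,dt,\qquad T_k=[s_k,s_{k-2}].\tag{5.4}$$

Fix $k$, write $i=i(k)$ and $j=j(k)$, and split $T_k$ into $T_k'=[s_k,t_{k-1}]$ and $T_k''=[t_{k-1},s_{k-2}]$. The function $P_j$ is nondecreasing on $[t_{k-1},s_{k-3}]$, and $T_k''$ is an initial part of this interval of relative length less than $1/16$. Therefore
$$\int_{T_k''}P_j^2\,dt\leqslant\frac1{16}\int_{t_{k-1}}^{s_{k-3}}P_j^2\,dt.\tag{5.5}$$

The function $N_i$ is at most $4\ell_k$ on $T_k$. It is nondecreasing on $B_k$ and nonincreasing on the rest of $T_k$. Put $\tau=c_{k-2}/2$ and $\mu=\int_{t_k}^\tau(s-t_k)u_i\,ds$. For $t_k\leqslant t\leqslant\tau$ we have $N_i(t)\leqslant N_i(\tau)+\int_t^\tau u_i\,ds$, whence
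$$N_i(t)^2\leqslant N_i(\tau)^2+8\ell_k\int_t^\tau u_i\,ds.$$
Since $0\leqslant u_i\leqslant1$, we also have $\big(\int_{t_k}^\tau u_i\,ds\big)^2\leqslant2\mu$. Thus $N_i^2\leqslant N_i(t_k)^2\leqslant2N_i(\tau)^2+4\mu$ on $B_k$. Integrating the two bounds gives
$$\int_{T_k'}N_i^2\,dt\leqslant4c_{k-1}N_i(\tau)^2+16\ell_k\mu.$$
By monotonicity, $N_i(\tau)^2\leqslant(4/c_{k-2})\int_{T_k}N_i^2\,dt$. Using (5.2) and the inequality $16\alpha_k/c_k\leqslant1/16$, we arrive at
$$\int_{T_k'}N_i^2\,dt\leqslant\frac1{16}\int_{T_k}\big(N_i^2+(M-\varphi_i)u_i\big)\,dt.\tag{5.6}$$

For values of $k$ of the same parity, the intervals on the right of (5.5) do not overlap, and neither do those on the right of (5.6). By the Cauchy–Schwarz inequality, the sum (5.4) does not exceed
$$\tfrac14\sqrt{(\mathcal N+\Lambda)\mathcal P}+\tfrac14\sqrt{\mathcal N\mathcal P}\leqslant\tfrac14(\mathcal N+\mathcal P+\Lambda).$$
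This proves (5.3). Lemma 4.1 now applies, and the proof of Theorem 2.2 is complete.

## BIBLIOGRAPHY

1. A. A. Agrachev and R. V. Gamkrelidze, *A second order optimality principle for a time-optimal problem*, Math. USSR Sb. **29** (1976), 547–576.

2. B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control **4** (1966), 716–731.

3. H. J. Kelley, R. E. Kopp and H. G. Moyer, *Singular extremals*, Topics in Optimization, Academic Press, New York, 1967, pp. 63–101.

4. A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim. **15** (1977), 256–293.

5. A. T. Fuller, *Study of an optimum non-linear control system*, J. Electronics Control **15** (1963), 63–71.

6. I. Kupka, *The ubiquity of Fuller's phenomenon*, Nonlinear Controllability and Optimal Control (H. J. Sussmann, editor), Dekker, New York, 1990, pp. 313–350.

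7. M. I. Zelikin and V. F. Borisov, *Theory of chattering control*, Birkhäuser, Boston, 1994.

8. M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand, *Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side*, arXiv:1506.02320.

9. F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, arXiv:1705.10055.

10. A. A. Agrachev and R. V. Gamkrelidze, *Symplectic geometry for optimal control*, Nonlinear Controllability and Optimal Control (H. J. Sussmann, editor), Dekker, New York, 1990, pp. 263–277.

11. A. A. Agrachev and M. Sigalotti, *On the local structure of optimal trajectories in $\mathbf R^3$*, SIAM J. Control Optim. **42** (2003), 513–531.

12. A. Agrachev and I. Beschastnyi, *Jacobi fields in optimal control I: Morse and Maslov indices*, arXiv:1810.02960.

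13. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.

14. A. A. Agrachev and Yu. L. Sachkov, *Control theory from the geometric viewpoint*, Springer, Berlin, 2004.

15. U. Felgenhauer, *On stability of bang-bang type controls*, SIAM J. Control Optim. **41** (2003), 1843–1867.
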